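# Three Rank-One Conditions for Artificial-Noise-Aided Transmit Beamforming: A Beam-Splitting Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—Semidefinite relaxation (SDR) is a standard way to design a transmit beam jointly with artificial noise. For one intended receiver with a nonzero channel, Liao, Chang, Ma, and Chi showed that SDR is exact for feasible power minimization and for SINR maximization in three cases: i) the intended receiver's channel is known exactly; ii) all channel covariances are white, and the intended receiver's mean channel lies outside the span of the eavesdroppers' means; iii) there are at most two eavesdroppers. This paper gives a short, self-contained proof for both designs at once. One diagonalization splits the signal covariance into beams. In the three cases, respectively, we keep one beam, keep one beam and add a multiple of a fixed vector, or sum the beams with suitable phases. The argument also recovers the stronger conclusion that every optimal signal covariance has rank one in cases i) and ii). For SINR maximization in case i), that conclusion assumes, as the original does, that no eavesdropper's correlation matrix is a multiple of the intended receiver's. No duality, fractional-programming transformation, or rank reduction theorem is used.

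**Index Terms**—Artificial noise, physical-layer secrecy, rank-one solutions, semidefinite relaxation.

## I. INTRODUCTION

A multi-antenna transmitter can protect a message by steering it toward the intended receiver while jamming eavesdroppers with artificial noise (AN) [1]. Liao, Chang, Ma, and Chi [2] formulated two joint designs of the beam and the AN in terms of signal-to-interference-and-noise ratios (SINRs). One minimizes power, and the other maximizes the intended receiver's SINR. Both are NP-hard in general. The main result of [2], stated there as Propositions 1 and 3, is that semidefinite relaxation (SDR) solves them exactly under any one of three conditions, recalled as C1)–C3) in Section II.

The proof in [2] uses several tools. Conditions C1) and C2) are treated by bounding the rank of a dual matrix in the Karush–Kuhn–Tucker (KKT) equations. Condition C3) is delegated to the rank reduction theorem of [3]; see also [4]. The SINR maximization design needs a Charnes–Cooper transformation [5], followed by a second KKT analysis and a second rank count. A similar dual analysis appears in later AN-aided designs, such as [6].

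Shorter arguments are known for parts of the result. When the intended channel $\mathbf h$ is known, a covariance $\mathbf W$ can be replaced by the beam $\mathbf W\mathbf h/(\mathbf h^H\mathbf W\mathbf h)^{1/2}$; see [7, Algorithm 1] and [8, eq. (33)]. This projection does not settle C2), because the power it discards is then useful to the intended receiver. Nor does it show that *every* SINR-maximizing solution has rank one under C1). For these two parts, we know of no earlier proof that avoids duality. For C3), an alternative to rank reduction is the complex rank-one decomposition theorem [9], applied as in [10, Lemma 3.4].

In this paper, all three conditions are handled by splitting $\mathbf W$ into beams that are orthogonal for one Hermitian form. From these we assemble a single beam that is no worse than $\mathbf W$ in power, useful signal, or leakage to any eavesdropper. The construction does not involve the AN or the optimality of $\mathbf W$, so it serves both designs.

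Several ingredients are borrowed. Under C1), our beam is that of [7], [8]. Under C3), the existence of the beam is known, and we give a one-pass construction. It combines the idea of diagonalizing one form and summing with signs [11], the cancellation of a cross term by a phase [9], and a standard shift to trace zero (see, e.g., [10]). The contributions are the construction under C2), the direct treatment of all optimal solutions, and the derivation of the whole result from one splitting.

Section II recalls the designs. Section III states the single-beam replacement, and Section IV states the main result. Section V considers colluding eavesdroppers, and Section VI concludes. The two main proofs are in the Appendix.

Throughout, $(\cdot)^H$ is the conjugate transpose, $\|\cdot\|$ the Euclidean norm, $\mathbf I$ the identity, and $\mathbf e_i$ the $i$th coordinate vector. We write $\mathbf A\succeq\mathbf B$ when $\mathbf A-\mathbf B$ is Hermitian positive semidefinite (PSD).

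## II. PROBLEM FORMULATION

### A. Signal Model

The transmitter, Alice, sends $\mathbf w s(t)+\mathbf z(t)\in\mathbb C^{N_t}$, where $s(t)$ is a unit-power data stream and $\mathbf z(t)$ is AN with covariance $\mathbf\Sigma$. We give the intended receiver, Bob, the index $0$, and the noncolluding eavesdroppers, Eves, the indices $1,\dots,M$. Receiver $m$ has channel correlation matrix $\mathbf R_m\succeq\mathbf 0$ and noise power $\sigma_m^2>0$. With $\mathbf W=\mathbf w\mathbf w^H$, its SINR is

$$
\mathrm{SINR}_m(\mathbf W,\mathbf\Sigma)=\frac{\operatorname{Tr}(\mathbf R_m\mathbf W)}{\operatorname{Tr}(\mathbf R_m\mathbf\Sigma)+\sigma_m^2}. \tag{1}
$$

### B. The Relaxed Design Problems

SDR allows $\mathbf W$ to be any PSD matrix. Given $\gamma_b,\gamma_e,P_{\max}>0$, the relaxed power minimization design [2, eq. (15)] is

$$
\begin{aligned}
\min_{\mathbf W,\mathbf\Sigma\succeq\mathbf 0}\quad&\operatorname{Tr}(\mathbf W)+\operatorname{Tr}(\mathbf\Sigma)\\
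\text{s.t.}\quad&\mathrm{SINR}_0(\mathbf W,\mathbf\Sigma)\ge\gamma_b,\\
&\mathrm{SINR}_m(\mathbf W,\mathbf\Sigma)\le\gamma_e,\quad m=1,\dots,M,
\end{aligned}\tag{2}
$$

and the relaxed SINR maximization design [2, eq. (17)] is

$$
\begin{aligned}
\max_{\mathbf W,\mathbf\Sigma\succeq\mathbf 0}\quad&\mathrm{SINR}_0(\mathbf W,\mathbf\Sigma)\\
\text{s.t.}\quad&\operatorname{Tr}(\mathbf W)+\operatorname{Tr}(\mathbf\Sigma)\le P_{\max},\\
&\mathrm{SINR}_m(\mathbf W,\mathbf\Sigma)\le\gamma_e,\quad m=1,\dots,M.
\end{aligned}\tag{3}
$$

An optimal solution with $\mathbf W=\mathbf w\mathbf w^H$ also solves the corresponding unrelaxed design.

### C. The Channel Conditions

We consider the following three conditions.

- **C1)** $\mathbf R_0=\mathbf h\mathbf h^H$, and $\mathbf R_1,\dots,\mathbf R_M\succeq\mathbf 0$ are arbitrary.
- **C2)** $\mathbf R_0=\mathbf h\mathbf h^H+\tau_0\mathbf I$ and $\mathbf R_m=\mathbf g_m\mathbf g_m^H+\tau_m\mathbf I$ for $m\ge1$, where $\tau_0,\dots,\tau_M\ge0$ and $\mathbf h\notin\operatorname{span}\{\mathbf g_1,\dots,\mathbf g_M\}$.
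- **C3)** $M\le2$, and all $\mathbf R_m\succeq\mathbf 0$ are arbitrary.

In [2], C2) also includes $N_t>M$, which we will not need.

## III. REPLACING A COVARIANCE BY A SINGLE BEAM

### A. Beam Splitting

Our only tool is the spectral theorem, in the following form.

**Lemma 1:** *Let $\mathbf W\succeq\mathbf 0$ have rank $r\ge1$, and let $\mathbf A$ be Hermitian. There are linearly independent vectors $\mathbf v_1,\dots,\mathbf v_r$ such that*

$$
\mathbf W=\sum_{k=1}^r\mathbf v_k\mathbf v_k^H,\qquad \mathbf v_j^H\mathbf A\mathbf v_k=0\quad(j\ne k). \tag{4}
$$

*Proof:* Write $\mathbf W=\mathbf V\mathbf V^H$, where $\mathbf V$ has $r$ independent columns. Take the columns of $\mathbf V\mathbf U$, where $\mathbf U$ is a unitary matrix that diagonalizes $\mathbf V^H\mathbf A\mathbf V$. ∎

### B. The Replacement Beam

Both designs favor less power, more signal at Bob, and less signal at each Eve. Under the stated conditions, a single beam loses nothing in any of these respects.

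**Lemma 2:** *Suppose that C1), C2), or C3) holds. For every nonzero $\mathbf W\succeq\mathbf 0$, there is a vector $\mathbf w$ with*

$$
\|\mathbf w\|^2\le\operatorname{Tr}(\mathbf W), \tag{5a}
$$

$$
\mathbf w^H\mathbf R_0\mathbf w\ge\operatorname{Tr}(\mathbf R_0\mathbf W), \tag{5b}
$$

$$
\mathbf w^H\mathbf R_m\mathbf w\le\operatorname{Tr}(\mathbf R_m\mathbf W),\quad m=1,\dots,M. \tag{5c}
$$

*If $\operatorname{rank}(\mathbf W)\ge2$, then (5a) can be made strict under C1), and (5b) can be made strict under C2).*

The idea is that, with $\mathbf A=\mathbf h\mathbf h^H$, at most one beam in (4) has a component along $\mathbf h$. Under C1), we drop the other beams. Under C2), we spend their power in a direction that is orthogonal to every $\mathbf g_m$ but not to $\mathbf h$. Under C3), we add all the beams and control their cross terms: the splitting handles Bob, a phase handles the first Eve, and a sign handles the second. Appendix A contains the proof.

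## IV. RANK-ONE OPTIMALITY IN THE TWO DESIGNS

### A. The Main Result

The following statement contains Propositions 1 and 3 of [2].

**Proposition 1:** *Suppose that $\mathbf R_0\ne\mathbf 0$ and that C1), C2), or C3) holds. Consider either problem (2), assumed feasible, or problem (3).*

- *i) There is an optimal solution with $\operatorname{rank}(\mathbf W)=1$.*
- *ii) Under C1) or C2), every optimal solution has $\operatorname{rank}(\mathbf W)=1$, provided that, for problem (3) under C1), none of $\mathbf R_1,\dots,\mathbf R_M$ is a scalar multiple of $\mathbf h\mathbf h^H$.*

Part i) comes from applying Lemma 2 to an optimal $\mathbf W$, and part ii) from the strict inequalities in that lemma. Appendix B contains the proof.

The assumption $\mathbf R_0\ne\mathbf 0$ is implicit in [2]. If $\mathbf R_0=\mathbf 0$, then (2) is infeasible and every feasible point of (3) is optimal, including $(\epsilon\mathbf e_1\mathbf e_1^H,\mathbf 0)$ for all small $\epsilon\ge0$. Part i) is then trivial, and part ii) is false.

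### B. An Instance Without KKT Multipliers

Avoiding duality also removes the need for a constraint qualification, which feasibility of (2) does not supply. Consider the C1) instance with $N_t=M=2$ and

$$
\mathbf R_0=\mathbf R_1=\mathbf e_1\mathbf e_1^H,\qquad \mathbf R_2=\mathbf g\mathbf g^H,\qquad \mathbf g=\mathbf e_1+\mathbf e_2,
$$

where $\gamma_b=\sigma_1^2=16$ and $\gamma_e=\sigma_0^2=\sigma_2^2=1$. The constraints on Bob and the first Eve read $16(\Sigma_{11}+1)\le W_{11}\le\Sigma_{11}+16$. They force $W_{11}=16$ and $\mathbf\Sigma=\beta\mathbf e_2\mathbf e_2^H$ with $\beta\ge0$.

The choice $\mathbf w=4\mathbf e_1-2\mathbf e_2$, $\beta=3$ is feasible with power $23$. If $\beta=0$, then $(4-\sqrt{W_{22}})^2\le\mathbf g^H\mathbf W\mathbf g\le1$, so the power is at least $25$. Hence $\beta>0$ at every optimum. The KKT equations for $\mathbf\Sigma$ would then give $(\mathbf I+a\mathbf e_1\mathbf e_1^H-b\mathbf g\mathbf g^H)\mathbf e_2=\mathbf 0$ for some real $a,b$. This says $\mathbf e_2=b\mathbf g$, which is impossible. Thus no multipliers exist for this instance, yet Proposition 1 covers it.

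## V. EXTENSION TO COLLUDING EVES

To limit the SINR of colluding Eves, [2, eq. (24)] adds a constraint on $\mathbf\Sigma$ alone. It has the form $\mathbf\Sigma\in\mathcal S$, where $\mathcal S$ is closed and contains $\mathbf 0$.

**Corollary 1:** *Add the constraint $\mathbf\Sigma\in\mathcal S$ to (2) and (3), where $\mathcal S$ is closed and $\mathbf 0\in\mathcal S$. Proposition 1 holds for the modified problems, except for part ii) for problem (3) under C1).*

*Proof:* In Appendix B, the feasible sets remain closed, and $(\epsilon\mathbf I,\mathbf 0)$ remains feasible for (3). Only the excepted case alters $\mathbf\Sigma$. ∎

The exception is necessary. With unit noise powers and $\mathbf R_m=\mathbf g_m\mathbf g_m^H$, the constraint of [2] says that $\mathbf G^H\mathbf\Sigma\mathbf G$ is a multiple of the identity, where $\mathbf G=[\mathbf g_1,\dots,\mathbf g_M]$. Take

$$
N_t=3,\quad \mathbf G=[\mathbf e_1,\mathbf e_2,\mathbf e_3,\mathbf e_3],\quad \mathbf h=\mathbf e_1+\mathbf e_2,\quad \gamma_e=1,\quad P_{\max}=3.
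$$

The $4\times4$ matrix $\mathbf G^H\mathbf\Sigma\mathbf G$ is singular, so it vanishes, and $\mathbf\Sigma=\mathbf 0$. The Eves' constraints become $W_{ii}\le1$, which gives $\mathbf h^H\mathbf W\mathbf h\le4$. The feasible rank-two matrix $\mathbf h\mathbf h^H+\mathbf e_3\mathbf e_3^H$ attains this bound.

## VI. CONCLUSION

Under each of the three conditions of [2], any signal covariance can be replaced by one beam with no more power, no less signal at Bob, and no more leakage to any Eve. The beam is assembled from a single splitting of the covariance. The rank-one results of [2] for both designs follow, including the statements about all optimal solutions.

## APPENDIX

### A. Proof of Lemma 2

*Case C1:* Apply Lemma 1 with $\mathbf A=\mathbf h\mathbf h^H$. Since $(\mathbf v_j^H\mathbf h)(\mathbf h^H\mathbf v_k)=0$ for $j\ne k$, we may number the beams so that $\mathbf h^H\mathbf v_k=0$ for $k\ge2$. Then

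$$
\mathbf v_1\mathbf v_1^H\preceq\mathbf W,\qquad |\mathbf h^H\mathbf v_1|^2=\mathbf h^H\mathbf W\mathbf h, \tag{A1}
$$

and $\|\mathbf v_1\|^2<\operatorname{Tr}(\mathbf W)$ if $r\ge2$. As every $\mathbf R_m$ is PSD, $\mathbf w=\mathbf v_1$ has the required properties.

*Case C2:* Take $\mathbf v_1$ as above, and rotate its phase so that $\mathbf h^H\mathbf v_1\ge0$. Let $\mathbf u$ be the component of $\mathbf h$ orthogonal to $\operatorname{span}\{\mathbf g_1,\dots,\mathbf g_M\}$, so that $\mathbf h^H\mathbf u=\|\mathbf u\|^2>0$. Since $\|\mathbf v_1\|^2\le\operatorname{Tr}(\mathbf W)$, there is a $t\ge0$ for which

$$
\mathbf w=\mathbf v_1+t\mathbf u\quad\text{satisfies}\quad\|\mathbf w\|^2=\operatorname{Tr}(\mathbf W),
$$

and $t>0$ if $r\ge2$. The terms $\tau_m\mathbf I$ now contribute equally to the two sides of (5b) and (5c). For the remaining terms, (A1) gives

$$
\mathbf h^H\mathbf w=\sqrt{\mathbf h^H\mathbf W\mathbf h}+t\|\mathbf u\|^2,\qquad
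|\mathbf g_m^H\mathbf w|^2=|\mathbf g_m^H\mathbf v_1|^2\le\mathbf g_m^H\mathbf W\mathbf g_m .
$$

This proves (5), with (5b) strict if $r\ge2$.

*Case C3:* By adding zero matrices $\mathbf R_m$, assume that $M=2$. Put

$$
\mathbf B_m=\mathbf R_m-\frac{\operatorname{Tr}(\mathbf R_m\mathbf W)}{\operatorname{Tr}(\mathbf W)}\,\mathbf I,\qquad m=0,1,2,
$$

and apply Lemma 1 with $\mathbf A=\mathbf B_0$. For complex numbers $z_k$ of modulus one, with $z_1=1$, let $\mathbf x_k=z_1\mathbf v_1+\dots+z_k\mathbf v_k$. Since $\sum_k\mathbf v_k^H\mathbf B_m\mathbf v_k=\operatorname{Tr}(\mathbf B_m\mathbf W)=0$, only cross terms survive in

$$
\mathbf x_r^H\mathbf B_m\mathbf x_r=2\sum_{k=2}^r\operatorname{Re}\!\left(z_k\,\mathbf x_{k-1}^H\mathbf B_m\mathbf v_k\right). \tag{A2}
$$

For $m=0$, every term vanishes by (4). For $k=2,\dots,r$ in turn, choose $z_k$ so that the $k$th term vanishes for $m=1$, and replace $z_k$ by $-z_k$ if the $k$th term is positive for $m=2$. Then (A2) is zero for $m=0,1$ and nonpositive for $m=2$.

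By linear independence, $\mathbf x_r\ne\mathbf 0$. Rescale it to a vector $\mathbf w$ with $\|\mathbf w\|^2=\operatorname{Tr}(\mathbf W)$. Then $\mathbf w^H\mathbf B_m\mathbf w=\mathbf w^H\mathbf R_m\mathbf w-\operatorname{Tr}(\mathbf R_m\mathbf W)$, and (5) follows. ∎

### B. Proof of Proposition 1

*Part i):* Both feasible sets are closed and nonempty. The total power is bounded in (3), and in (2) we may bound it by that of any feasible point. An optimum therefore exists by compactness.

Let $(\mathbf W,\mathbf\Sigma)$ be any optimum. Bob's SINR there is positive: in (2) because $\gamma_b>0$, and in (3) because $\mathbf R_0\ne\mathbf 0$ and $(\epsilon\mathbf I,\mathbf 0)$ is feasible for small $\epsilon>0$. In particular, $\mathbf W\ne\mathbf 0$. Take $\mathbf w$ from Lemma 2. By (5), the pair $(\mathbf w\mathbf w^H,\mathbf\Sigma)$ is feasible and optimal, and $\mathbf w\ne\mathbf 0$ by (5b).

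*Part ii):* Suppose that $\operatorname{rank}(\mathbf W)\ge2$, and choose $\mathbf w$ with the strict inequality of Lemma 2.

Under C2), Bob's SINR is strictly larger at $(\mathbf w\mathbf w^H,\mathbf\Sigma)$ than at $(\mathbf W,\mathbf\Sigma)$. This contradicts optimality in (3). In (2), it lets us shrink $\mathbf w$ slightly and remain feasible with less power, again a contradiction.

Under C1), the pair $(\mathbf w\mathbf w^H,\mathbf\Sigma)$ uses strictly less power, which contradicts optimality in (2). For (3), let $\mathbf P=\mathbf I-\mathbf h\mathbf h^H/\|\mathbf h\|^2$ be the isotropic AN covariance of [1], so that $\operatorname{Tr}(\mathbf R_0\mathbf P)=0$. For $m\ge1$ we have $\operatorname{Tr}(\mathbf R_m\mathbf P)>0$. Otherwise $\mathbf R_m\mathbf P=\mathbf 0$, as both matrices are PSD, and $\mathbf R_m=(\mathbf I-\mathbf P)\mathbf R_m(\mathbf I-\mathbf P)$ would be a multiple of $\mathbf h\mathbf h^H$.

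Hence, for small $\delta>0$, the pair $(\mathbf w\mathbf w^H,\mathbf\Sigma+\delta\mathbf P)$ satisfies the power constraint and all Eves' constraints strictly, with Bob's SINR unchanged. Enlarging $\mathbf w$ slightly keeps it feasible and raises Bob's SINR, a contradiction. ∎
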